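\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,enumitem,tabularx,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\OOO}{\mathcal{O}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\WWW}{\mathcal{W}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\ }
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Trivial control systems under dynamic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A control system $\dot x=F(w)$, whose dynamics do not involve the state, is called trivial. We classify smooth trivial systems under endogenous dynamic feedback, locally around generic points, for any number of states and controls. Each of them is equivalent to the product of a flat system and of its core, which is the trivial system given by the largest linear projection of the velocity set that is nowhere ruled. Two trivial systems are equivalent if and only if they have equally many controls and linearly isomorphic cores. In particular, a trivial system is generically flat if and only if all projections of its velocity set to non-zero quotient spaces are generically ruled. Flat outputs are then explicit, and the criterion is decidable for polynomial systems with rational coefficients. The decomposition and the flatness criterion extend to all systems $\dot x=Ax+F(w)$, whose dynamic equivalence at generic points reduces to static equivalence of cores. The proofs use a general construction: every smooth control system has a core around generic points, and dynamic feedback acts on that core by static feedback.
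\end{abstract}
\maketitle

\section{Introduction}

We study control systems
\begin{equation*}
\Xi\,:\ \dot x=F(x,w),\qquad \xi=(x,w)\in\MMM\subset\RR^n\times\RR^m,
\end{equation*}
where $\MMM$ is open, $x$ is the state, $w$ is the control, and $F$ is smooth, that is, of class $C^\infty$. We allow $n=0$ and $m=0$. Two systems are \emph{feedback equivalent} if a local diffeomorphism $\tilde x=\phi(x)$, $\tilde w=\psi(x,w)$ takes one to the other. They are \emph{dynamically equivalent}, or equivalent by endogenous dynamic feedback, if their trajectories correspond under an invertible transformation that keeps the time and may involve finitely many derivatives of the control. A system is \emph{flat} if it is dynamically equivalent to the system $\Gamma^m$ that has $m$ controls and no state, so that its trajectories are $m$ arbitrary functions \cite{FLMR95,FLMR99}. Our subject is the following two classes.

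\begin{definition}[Trivial and Hammerstein systems]
Let $V=\RR^n$, let $\WWW\subset\RR^m$ be open, and let $F:\WWW\to V$ be smooth. The systems
\begin{equation*}
(T)\,:\ \dot x=F(w)\qquad\text{and}\qquad (H)\,:\ \dot x=Ax+F(w),
\end{equation*}
where $A$ is a constant matrix, are called \emph{trivial} and \emph{Hammerstein}, respectively. We call $S=F(\WWW)$ the \emph{velocity set} of $(T)$.
\end{definition}

Serres \cite{Se} studied trivial systems in the plane. Schmoderer and Respondek \cite{SR} characterised them in all dimensions by their symmetries, and revisited their description by curvatures in the planar case. They work with the control-affine extension $\dot x=F(w)$, $\dot w=u$, which is dynamically equivalent to $(T)$. They also warn that ``flat'', the name originally given to $(T)$, conflicts with flatness in the above sense. This suggests two questions. Which trivial systems are flat? More generally, how much of the constraint $\dot x\in S$ survives dynamic feedback? The answer is sensitive to the shape of $S$: the equation $\dot x_3=\dot x_1\dot x_2$ is flat, whereas $\dot x_3=\dot x_1^2+\dot x_2^2$ is not.

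The difficulty in such questions is that the number of derivatives in the transformation is not known beforehand; see \cite{AP,Le}. Finite tests for flatness exist for special classes, including single-input systems \cite{Ca,CLM} and two-input driftless systems \cite{MR}, and for prescribed compensators, as in \cite{NR}. A recent account is given in \cite{Ha}. The main general obstruction is that of Rouchon and Sluis \cite{Ro,Sl}, whose idea goes back to Hilbert \cite{Hi}: the velocity sets of a flat system are ruled by straight lines. Pomet \cite{Po} extended it by proving that dynamic equivalence of systems that are not ruled is static. These results leave ruled systems undecided, and to our knowledge neither question has been answered for $(T)$.

We answer both questions at generic points, with no assumption on $n$, $m$, or the smooth map $F$. Among the linear projections of $S$ that are nowhere ruled there is, locally, a largest one, $S^\circ$. We prove that $(T)$ is dynamically equivalent to
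\begin{equation*}
\{\dot x^\circ\in S^\circ\}\times\Gamma^{m-\dim S^\circ},
\end{equation*}
and that $m$ and the germ of $S^\circ$, up to linear isomorphism, form a complete set of invariants. Thus the condition of Rouchon and Sluis becomes sufficient for flatness when it is imposed on all non-zero linear quotients of $(T)$. The method works for $(H)$ as well. For linear $F$, the resulting flatness criterion is Kalman's controllability condition.

Several ingredients have precedents. Lemma~\ref{lem:rigid} is the argument of Hilbert, Rouchon, Sluis and Pomet, adapted to maps that need not be invertible. Repeated reduction along rulings is used by Schlacher and Sch\"oberl \cite{SS} to search for flat outputs, and a related reduction decides flatness in discrete time \cite{KDS}. Treating all controls but one as given functions of time is an idea of Rathinam and Sluis \cite{RS}, and splitting off a flat factor is the relative flatness of \cite{PC}. What we add is that the reduction has a canonical end result for every system, and that for $(H)$ each of its steps removes exactly a flat factor.

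\subsection{Outline of the paper}
The next subsection fixes the terminology. In Section~\ref{sec:core}, we construct the core of an arbitrary system and prove its invariance (Theorem~\ref{thm:core}). Section~\ref{sec:class} contains the normal form (Theorem~\ref{thm:split}) and the classification (Theorem~\ref{thm:class}). There we also show that our bound on the number of derivatives is optimal up to an additive constant, and we draw consequences for dynamic trivialisation. Section~\ref{sec:flat} gives the flatness criterion (Theorem~\ref{thm:flat}) and examples. A technical lemma on ruled systems is proved in Appendix~\ref{app}.

\subsection{Preliminaries}
We use the infinite jet formalism of \cite{FLMR99}. Table~\ref{tab} lists the main notations.

\myparagraph{Jets and generic points.}
Let $\MMM^\infty$ be the space of \emph{jets} $(x,w,\dot w,\ddot w,\ldots)$, with the product topology. A function on it is smooth if it is locally a smooth function of finitely many coordinates. It has \emph{order} at most $j$ if it involves only $x,w,\ldots,w^{(j)}$. The total derivative is
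\begin{equation*}
D=F(x,w)\frac{\partial}{\partial x}+\sum_{j\ge0}w^{(j+1)}\frac{\partial}{\partial w^{(j)}}.
\end{equation*}
A property holds at \emph{generic} points if it holds on an open dense set. To prove this for an open property, it suffices to find a suitable point in each non-empty open set. Accordingly, \emph{shrinking} means passing to a non-empty open subset, which need not contain a given point.

\myparagraph{Morphisms.}
A \emph{morphism} $\Phi=(\phi,\psi)$ from $\Xi$ to $\tilde\Xi$ is a smooth map from an open subset of $\MMM^\infty$ to $\tilde\MMM$ such that $D\phi=\tilde F(\phi,\psi)$. We identify it with its prolongation $(\phi,\psi,D\psi,\ldots)$. Morphisms are then exactly the smooth maps of jet spaces that commute with the total derivatives. A morphism is \emph{submersive} if $(\phi,\psi)$ is a submersion, and \emph{static} if $\phi=\phi(x)$ and $\psi=\psi(x,w)$.

A \emph{dynamic equivalence} is a morphism between open sets that has an inverse morphism. Two systems are \emph{dynamically equivalent at $\xi_0$ and $\tilde\xi_0$} if a dynamic equivalence sends some jet over $\xi_0$ to some jet over $\tilde\xi_0$. A system is \emph{flat at a jet} if a dynamic equivalence with $\Gamma^m$ is defined around that jet.

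If $\Phi$ is a dynamic equivalence and $\Psi$ is submersive, then $\Psi\circ\Phi$ is submersive, because $(\Psi\circ\Phi)\circ\Phi^{-1}=\Psi$. For the same reason the components of $\phi,\psi,\ldots,D^j\psi$ are independent. If $(\phi,\psi)$ has order at most $j_0$, this gives $\tilde n+(j+1)\tilde m\le n+(j_0+j+1)m$ for all $j$. By symmetry, dynamic equivalence preserves the number of controls.

\myparagraph{Ruled and rigid systems.}
We call $\Xi$ \emph{regular} if $\partial F/\partial w$ is everywhere injective. After a local feedback and a reordering of the states, a regular system takes the \emph{graph form} $F=(w,h(x,w))$.

\begin{definition}
The system $\Xi$ is \emph{ruled at $\xi_0$} if an invertible change of controls $w=\psi(x,s,r)$ around $\xi_0$, with $s\in\RR^{m-1}$ and $r\in\RR$, brings it to the form
\begin{equation}\label{eq:ruled}
\dot x=a(x,s)+r\,b(x,s),\qquad b\ne0.
\end{equation}
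It is \emph{rigid} if it is regular and is ruled at no point.
\end{definition}

Systems without controls are rigid. If $(H)$ is ruled at $(x_0,w_0)$, then freezing $x=x_0$ in $\psi$ gives coordinates $(s,r)$ around $w_0$ in which $F=a(s)+rb(s)$. Hence, for $(H)$, being ruled depends only on $F$ and $w_0$.

The following lemma detects rulings. Its finite-order criterion is Landsberg's theorem \cite{La} with parameters, and we include a proof in Appendix~\ref{app}.

\begin{lemma}\label{lem:lines}
Let $F=(w,h(x,w))$. In the first two items, let $e(x,w)\in\RR^m\setminus\{0\}$ be smooth around $\xi_0$.
\begin{enumerate}
\item If $h(x,w+re(x,w))$ is affine in $r$ for $(x,w,r)$ near $(\xi_0,0)$, then $\Xi$ is ruled at $\xi_0$.
\item The hypothesis of \textup{(i)} holds if $\partial_w^2h[e,\cdot\,]\equiv0$. It also holds if, identically,
\begin{equation}\label{eq:osc}
\partial_w^jh[e,\ldots,e]=0,\qquad 2\le j\le m+1.
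\end{equation}
\item If the equations \eqref{eq:osc} have a non-zero real solution at every point of a non-empty open set, then $\Xi$ is ruled at some point of that set.
\end{enumerate}
\end{lemma}

\begin{table}[ht]
\begin{tabularx}{\textwidth}{lX}
$\MMM^\infty$, $D$ & Space of jets and total derivative.\\
$\Gamma^k$ & The system with $k$ controls and no state.\\
$\pi:\Xi\to\Xi^\circ$ & The core of $\Xi$, with $n^\circ$ states and $m^\circ$ controls.\\
$p_C$ & Projection $V\to V/C$ along a subspace $C$.\\
$\Xi/C$ & For $\Xi$ of the form $(H)$ and $AC\subset C$, the system $\dot{\bar x}=\bar A\bar x+p_CF(w)$ on $V/C$, where $\bar A$ is induced by $A$.
\end{tabularx}
\caption{Main notations}\label{tab}
\end{table}

\section{The core of a control system}\label{sec:core}

In this section $\Xi$ is an arbitrary smooth system. We show that it has a largest rigid image. The idea is modelled on the maximal rationally connected quotient of an algebraic variety \cite{Ko}.

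\begin{definition}[Reduction and core]
A static submersive morphism $\pi:\Xi\to\bar\Xi$, defined on an open set $\OOO\subset\MMM$, is a \emph{reduction} if it has the following property. Every germ, at a jet over $\OOO$, of a submersive morphism from $\Xi$ to a rigid system equals $\chi\circ\pi$ for some static morphism $\chi$. A reduction to a rigid system is called a \emph{core} and is written $\pi:\Xi\to\Xi^\circ$.
\end{definition}

\begin{theorem}[Existence and invariance of the core]\label{thm:core}\leavevmode
\begin{enumerate}
\item Every smooth system has a core around generic points of $\MMM$.
\item Let $\pi$ and $\tilde\pi$ be cores of $\Xi$ and $\tilde\Xi$ on $\OOO$ and $\tilde\OOO$. Let a dynamic equivalence $\Phi$ send a jet over $\OOO$ to a jet over $\tilde\OOO$. Then, around that jet, $\tilde\pi\circ\Phi=\chi\circ\pi$, where $\chi$ is a feedback equivalence between $\Xi^\circ$ and $\tilde\Xi^\circ$.
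\end{enumerate}
\end{theorem}

Taking $\Phi$ to be the identity shows that the core is locally unique. Moreover, every static feedback invariant of $\Xi^\circ$ is a dynamic feedback invariant of $\Xi$, whether or not $\Xi$ is ruled. The proof uses the next lemma.

\begin{lemma}\label{lem:rigid}
A submersive morphism $(\phi,\psi)$ from $\Xi$ to a rigid system is locally static. If $\Xi$ has the form \eqref{eq:ruled}, then in addition $\phi'(x)b(x,s)=0$.
\end{lemma}

\begin{proof}
Work on a coordinate box and put the target in graph form, so that $D\phi=(\psi,h(\phi,\psi))$. Let $\tau$ be a coordinate of $\MMM^\infty$ such that $\phi$ is independent of $\tau$ and $D\phi$ is affine in $\tau$. We claim that $D\phi$ is independent of $\tau$.

Otherwise $\partial_\tau\psi\ne0$ at some point. Take a local section $\sigma$ of the submersion $(\phi,\psi)$ through that point, and set $e=(\partial_\tau\psi)\circ\sigma$. Increasing the $\tau$-coordinate of $\sigma(\tilde x,\tilde w)$ by $r$ gives a point whose image is $(\tilde x,\tilde w+re)$. Since $D\phi$ is affine in $\tau$, the function $h(\tilde x,\tilde w+re)$ is affine in $r$. By Lemma~\ref{lem:lines}(i) the target is ruled somewhere, a contradiction.

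If $\phi$ has order at most $j\ge0$, the claim applies to $\tau=w_i^{(j+1)}$ and gives $\partial\phi/\partial w_i^{(j)}=0$ for all $i$. By descending induction, $\phi=\phi(x)$. Then $\psi$, being a block of $\phi'(x)F(x,w)$, depends on $(x,w)$ only. For a system \eqref{eq:ruled}, the claim with $\tau=r$ gives $\phi'b=0$.
\end{proof}

\begin{remark}\label{rk:factor}
To check that a static submersive morphism $\pi=(p,q):\Xi\to\bar\Xi$ is a reduction, it suffices to show that the state component of each germ in question has the form $\phi=\bar\phi\circ p$. Indeed, in graph form $\psi$ is a block of $D\phi=(\bar\phi'\bar F)\circ\pi$, so $\psi=\bar\psi\circ\pi$. The pair $(\bar\phi,\bar\psi)$ is a morphism because $\pi$ is open. In particular, if $\Xi^\circ$ is rigid, the projection $\Xi^\circ\times\Gamma^k\to\Xi^\circ$ is a core.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
(i) The factor $\chi$ in the definition of a reduction is submersive, so a composition of reductions is a reduction.

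Let $\bar x=p(x)$ be a submersion. After shrinking, $(x,w)\mapsto(p,p'F)$ has constant rank. Choose a maximal family $\bar w=q(x,w)$ of components of $p'F$ that are independent together with $p$. Locally the remaining components are functions $h(\bar x,\bar w)$. Thus $(p,q)$ is a static submersive morphism to the regular system $\dot{\bar x}=(\bar w,h(\bar x,\bar w))$, which we denote by $p_*\Xi$. For $p=\mathrm{id}$ it is a reduction, by Lemma~\ref{lem:rigid} and Remark~\ref{rk:factor}. We may therefore assume that $\Xi$ is regular, and we argue by induction on $n$.

If $\Xi$ is rigid on the open set under consideration, as happens for $n=0$, we are done. Otherwise it has the form \eqref{eq:ruled} on some box $\XXX\times\SSS\times I$. For non-empty open sets $\XXX'\subset\XXX$ and $\SSS'\subset\SSS$, let $\mathfrak B(\SSS')$ be the Lie algebra generated by the vector fields $b(\cdot,s)$, $s\in\SSS'$, and put
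\begin{equation*}
d(\XXX',\SSS')=\max_{x\in\XXX'}\dim\mathfrak B(\SSS')(x)\ge1.
\end{equation*}
Replace $(\XXX,\SSS)$ by a pair that minimises this number, so that it has the same value $d$ for all smaller pairs. After shrinking $\XXX$, the algebra $\mathfrak B(\SSS)$ spans an involutive distribution $\mathcal B$ of constant rank $d$, and $\mathcal B=\ker p'$ for a submersion $p$. By minimality, each $\mathfrak B(\SSS')$ spans $\mathcal B$ on a dense subset of $\XXX$.

Consider a germ of a submersive morphism to a rigid system. By Lemma~\ref{lem:rigid}, its component $\phi(x)$ is annihilated by $b(\cdot,s)$ for all $s$ in some $\SSS'$. It is then annihilated by $\mathfrak B(\SSS')$ and, by continuity, by $\mathcal B$. So $\phi$ factors through $p$. Hence, after shrinking, $\Xi\to p_*\Xi$ is a reduction to a regular system with $n-d$ states, and the induction hypothesis applies.

(ii) The morphisms $\tilde\pi\circ\Phi$ and $\pi\circ\Phi^{-1}$ are submersive and have rigid targets. Therefore $\tilde\pi\circ\Phi=\chi\circ\pi$ and $\pi\circ\Phi^{-1}=\tilde\chi\circ\tilde\pi$, with $\chi$ and $\tilde\chi$ static. It follows that $\tilde\chi\circ\chi\circ\pi=\pi$ and $\chi\circ\tilde\chi\circ\tilde\pi=\tilde\pi$. Since $\pi$ and $\tilde\pi$ are submersions, $\chi$ and $\tilde\chi$ are mutually inverse.
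\end{proof}

\section{Dynamic classification of trivial and Hammerstein systems}\label{sec:class}

In general a system is not determined by its core and its number of controls; see Example~\ref{ex:cartan}. We now prove that a Hammerstein system is, at generic points.

\subsection{Normal form}

\begin{theorem}[Splitting into the core and a flat system]\label{thm:split}
Let $\Xi$ be a smooth system of the form $(H)$. A generic $w_0\in\WWW$ has a neighbourhood $\WWW'$ for which there are an $A$-invariant subspace $B\subset V$ and a submersion $q:\WWW'\to\RR^{m^\circ}$ with the following properties.
\begin{enumerate}
\item We have $p_B\circ F=F^\circ\circ q$, and $\pi=(p_B,q)$ is a core on $V\times\WWW'$. Its target is
\begin{equation*}
\Xi^\circ\,:\ \dot x^\circ=A^\circ x^\circ+F^\circ(w^\circ),\qquad x^\circ\in V/B,
\end{equation*}
where $A^\circ$ is induced by $A$.
\item Let $k=m-m^\circ$. There are functions $y=(y_1,\ldots,y_k)$ of order at most $\max(0,n-2)$, and a function $\Delta(w,\dot w,\ldots)$ with nowhere dense zero set, such that
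\begin{equation*}
(\pi,y)\,:\ \Xi\longrightarrow\Xi^\circ\times\Gamma^k
\end{equation*}
is a dynamic equivalence around every jet over $V\times\WWW'$ at which $\Delta\ne0$. These functions are polynomial in $\dot w,\ddot w,\ldots$, and each $y_i$ is either a function of $w$ or linear in $x$.
\item The system $\Xi/B$ is ruled nowhere on $\WWW'$. If $C$ is $A$-invariant and $\Xi/C$ is ruled nowhere on some non-empty open subset of $\WWW'$, then $B\subset C$.
\end{enumerate}
\end{theorem}

The core of a trivial system is thus trivial. By (iii), its velocity set $S^\circ$ is locally the largest linear projection of $S$ that is nowhere ruled. The exclusion of some jets in (ii) is unavoidable: if $m<n$, then $(T)$ is not flat along a constant control, because its linearisation there is not controllable.

We prove the theorem by removing one control at a time. If $F=a(s)+rb(s)$, then for a given function $s(t)$ the system is linear and time-varying with the scalar control $r$. The key fact is that, for generic $s(t)$, its controllable subspace is a fixed subspace of $V$. Because of this, the quotient is again a Hammerstein system.

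\begin{lemma}\label{lem:step}
Let $\Xi$ be of the form $(H)$ with $F=a(s)+rb(s)$ on $\SSS\times I$ and $b$ nowhere zero. Suppose that the smallest $A$-invariant subspace containing $b(\SSS')$ is the same space $B$, of dimension $d$, for all non-empty open $\SSS'\subset\SSS$. Fix a complement of $B$ and write $x=(z,\bar x)\in B\times V/B$. Set $b_j=(A-D)^jb$ and, with determinants taken in $B$,
\begin{equation}\label{eq:y}
\Delta=\det(b_0,\ldots,b_{d-1}),\qquad y=\det(b_0,\ldots,b_{d-2},z).
\end{equation}
Then $\{\Delta\ne0\}$ is dense. On this set, $(\bar x,s,y)$ is a dynamic equivalence with $\bar\Xi\times\Gamma^1$, where $\bar\Xi$ is the system $\dot{\bar x}=\bar A\bar x+p_Ba(s)$.
\end{lemma}

\begin{proof}
The $b_j$ are $B$-valued functions of the jets of $s$. Take a non-empty open set of such jets. Let $l\ge1$ be the largest number for which $b_0,\ldots,b_{l-1}$ are independent somewhere in it, and shrink to a box on which they are independent. Their span $E$ contains $b_l$, so $A-D$ maps sections of $E$ to sections of $E$.

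Suppose that $l<d$. After shrinking, $E$ is the graph of a matrix function $P$ with respect to a fixed splitting $B=B_1\oplus B_2$. Let $A_{ij}$ be the blocks of $A|_B$. Applying $A-D$ to the sections $(v,Pv)$, with $v\in B_1$ constant, gives the Riccati equation
\begin{equation*}
DP=A_{21}+A_{22}P-PA_{11}-PA_{12}P.
\end{equation*}
If $P$ has order at most $j\ge0$, so has the right-hand side. Differentiating with respect to $s^{(j+1)}$ then gives $\partial P/\partial s^{(j)}=0$. By descending induction, $P$ is constant. Hence $E$ is a fixed subspace. It is $A$-invariant and contains $b(s)$ for an open set of $s$, so $E=B$, a contradiction. This proves that $\{\Delta\ne0\}$ is dense.

The rest is the reduction of a time-varying linear system to controller form \cite{Si}. We have $\dot z=Az+c(\bar x,s)+rb(s)$ for a smooth map $c$. Write $y=\lambda_0z$ and define covectors on $B$ by $\lambda_{i+1}=D\lambda_i+\lambda_iA$. Then
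\begin{equation*}
D(\lambda_ib_j)=\lambda_{i+1}b_j-\lambda_ib_{j+1}.
\end{equation*}
By induction on $i$, we get $\lambda_ib_j=0$ for $i+j\le d-2$ and $\lambda_ib_j=\Delta$ for $i+j=d-1$. Thus $\lambda_0,\ldots,\lambda_{d-1}$ is a basis of $B^*$ wherever $\Delta\ne0$, and
\begin{equation*}
D^iy=\lambda_iz+\gamma_i\quad(0\le i<d),\qquad D^dy=\lambda_dz+\Delta\,r+\gamma_d,
\end{equation*}
where the $\gamma_i$ are functions on the jets of $\bar\Xi$. These equations can be solved smoothly and uniquely for $z$ and $r$. Their total derivatives can then be solved successively for $\dot r,\ddot r,\ldots$, the leading coefficient being always $\Delta$. So the morphism $(\bar x,s,y)$ has a smooth inverse, defined on the open set where $\Delta\ne0$ and the value found for $r$ lies in $I$. This inverse commutes with the total derivatives, hence is a morphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
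We first show, by induction on $m$, that every non-empty open subset of $\WWW$ contains a set $\WWW'$ on which (ii) holds, with $\pi=(p_B,q)$ a morphism to a rigid system $\Xi^\circ$ of the stated form. Shrink so that $F$ has constant rank. If $\Xi$ is rigid, in particular if $m=0$, take $B=0$, $q=\mathrm{id}$ and $\Delta=1$. Otherwise there are two cases.

If the rank is less than $m$, there are local coordinates $(s,r)$ in which $F=a(s)$. Then $\Xi=\bar\Xi\times\Gamma^1$, where $\bar\Xi$ is $\dot x=Ax+a(s)$ and $y=r$.

If the rank is $m$, then $\Xi$ is ruled somewhere, so $F=a(s)+rb(s)$ on a box $\SSS\times I$, with $b\ne0$. Shrink $\SSS$ so as to minimise the dimension of the smallest $A$-invariant subspace containing $b(\SSS)$. Lemma~\ref{lem:step} then gives an equivalence with $\bar\Xi\times\Gamma^1$. The function $y$ in \eqref{eq:y} is linear in $x$ and has order at most $\max(0,d-2)$.

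In both cases $\bar\Xi$ is a Hammerstein system with $m-1$ controls on a quotient of $V$. Apply the induction hypothesis to it, compose the projections, collect the functions $y$, and multiply the functions $\Delta$. The derivative $s^{(j)}$ has order $j$ and is polynomial in the derivatives of $w$, so all assertions of (ii) follow.

To prove (i), it remains to show that $\pi$ is a reduction. Let $\Phi=(\phi,\psi)$ be a submersive morphism to a rigid system, defined near any jet over $V\times\WWW'$. By Lemma~\ref{lem:rigid}, $\phi=\phi(x)$. Near a jet where $\Delta\ne0$, the same lemma applied to $\Phi\circ(\pi,y)^{-1}$ shows that $\phi$ depends on $x^\circ$ only. These jets are dense, so $\phi'(x)B=0$ everywhere. We conclude by Remark~\ref{rk:factor}.

Finally we prove (iii). The map $(\mathrm{id},q)$ is a submersive morphism from $\Xi/B$ to $\Xi^\circ$. If $\Xi/B$ had the form \eqref{eq:ruled} somewhere, Lemma~\ref{lem:rigid} would give $b=0$. Now let $\Xi/C$ be ruled nowhere on an open subset of $\WWW'$. After shrinking, $p_CF=\bar F\circ\bar q$ with $\bar q$ a submersion and $\bar F$ an immersion. The system $\dot{\bar x}=\bar A\bar x+\bar F(\bar w)$ is rigid, since a ruling of it would give one of $\Xi/C$ on adding the fibre coordinates of $\bar q$ to $s$. By (i), $p_C$ factors through $p_B$, that is, $B\subset C$.
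\end{proof}

\subsection{Complete invariants}

We can now state the main result.

\begin{theorem}[Classification under dynamic feedback]\label{thm:class}
To each smooth system of the form $(H)$ one can attach an open dense set $\MMM_0\subset V\times\WWW$ such that the following holds for any two such systems and all $\xi_0=(x_0,w_0)\in\MMM_0$ and $\tilde\xi_0=(\tilde x_0,\tilde w_0)\in\tilde\MMM_0$.
\begin{enumerate}
\item The systems are dynamically equivalent at $\xi_0$ and $\tilde\xi_0$ if and only if $m=\tilde m$ and their cores are feedback equivalent at $\pi(\xi_0)$ and $\tilde\pi(\tilde\xi_0)$.
\item If both systems are trivial, they are dynamically equivalent at $\xi_0$ and $\tilde\xi_0$ if and only if $m=\tilde m$ and a linear isomorphism $V/B\to\tilde V/\tilde B$ maps the germ of $S^\circ$ at $p_BF(w_0)$ to the germ of $\tilde S^\circ$ at $p_{\tilde B}\tilde F(\tilde w_0)$.
\end{enumerate}
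\end{theorem}

No bound on the order of the equivalence is assumed, and $n$ and $\tilde n$ may differ. Every germ of a nowhere ruled submanifold $S^\circ$ occurs as a core, with every $m\ge\dim S^\circ$: take its product with $\RR^{m-\dim S^\circ}$.

\begin{proof}
On each set $V\times\WWW'$ of Theorem~\ref{thm:split}, put $\Theta=\Delta\cdot Dy_1$, or $\Theta=\Delta$ if $k=0$. Where $\Delta\ne0$, the function $Dy_1$ is a coordinate, so $\{\Theta\ne0\}$ is dense. Moreover $\Theta$ is a polynomial in $\dot w,\ddot w,\ldots$, with coefficients smooth in $(x,w)$. Let $\MMM_0$ be the union, over the sets $\WWW'$, of the sets of points at which this polynomial is non-zero. It is open and dense.

(i) Necessity follows from Theorem~\ref{thm:core}(ii) and the invariance of $m$. Conversely, let $m=\tilde m$ and let $\chi$ be a feedback equivalence of the cores that sends $\pi(\xi_0)$ to $\tilde\pi(\tilde\xi_0)$. Then $k=\tilde k$.

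Among the jets over $\xi_0$, those with $\Theta\ne0$ form an open dense set. In control coordinates that extend $q$, the map $\pi$ is a coordinate projection of the jets over $\xi_0$ onto the jets over $\pi(\xi_0)$. So the image of that set is open and dense. The same holds for $\tilde\Xi$. As $\chi$ is a homeomorphism on jets, there are jets $\zeta$ over $\xi_0$ and $\tilde\zeta$ over $\tilde\xi_0$ with
\begin{equation*}
\Theta(\zeta)\ne0,\qquad\tilde\Theta(\tilde\zeta)\ne0,\qquad\chi(\pi(\zeta))=\tilde\pi(\tilde\zeta).
\end{equation*}
If $k\ge1$, Borel's lemma realises $(D^jy(\zeta))_{j\ge0}$ and $(D^j\tilde y(\tilde\zeta))_{j\ge0}$ as the jets of two parametrised curves in $\RR^k$. Both have non-zero velocity, so a local diffeomorphism $\theta$ of $\RR^k$ takes the first to the second. Then $(\tilde\pi,\tilde y)^{-1}\circ(\chi\times\theta)\circ(\pi,y)$ is a dynamic equivalence that sends $\zeta$ to $\tilde\zeta$. For $k=0$, omit $\theta$.

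(ii) The cores are trivial. A linear isomorphism of their velocity sets, followed by a translation, gives a feedback equivalence. Conversely, a feedback equivalence satisfies $\phi'(x^\circ)F^\circ(w^\circ)=\tilde F^\circ(\psi(x^\circ,w^\circ))$, so $\phi'(p_Bx_0)$ is the required isomorphism.
\end{proof}

The next two propositions describe the equivalences themselves. On a trivial core whose velocities span the state space they are affine. On the flat factor they may need many derivatives.

\begin{proposition}[Equivalences of trivial cores are affine]\label{prop:affine}
Let $\Xi$ and $\tilde\Xi$ be rigid trivial systems, and suppose that every open piece of $S$ spans $V$. Then every dynamic equivalence between them is locally of the form $\tilde x=Lx+c$.
\end{proposition}

\begin{proof}
We use the prolongation of the linear symmetries of $S$, in the spirit of \cite{HM}. By Lemma~\ref{lem:rigid}, the equivalence and its inverse are static. Thus $\phi'(x)F(w)=\tilde F(\psi(x,w))$, with $\phi'$ and $\partial_w\psi$ invertible. Fix $x$, replace $S$ by a small embedded piece, and consider the symmetric bilinear map $Q=\phi'(x)^{-1}\phi''(x)$. Differentiating the identity in $x$ and in $w$ gives
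\begin{equation}\label{eq:Q}
Q(u,v)\in T_vS\qquad\text{for all }u\in V,\ v\in S.
\end{equation}
Hence the vector field $X(v)=Q(v,v)$ is tangent to $S$, and so is its derivative $2Q(t,v)$ along any $t\in T_vS$. In graph form this says that $X=(e,\partial_wh\,e)$ with $\partial_w^2h[e,\cdot\,]=0$. By Lemma~\ref{lem:lines} and rigidity, $X\equiv0$. Differentiating, $Q(v,t)=0$ for $t\in T_vS$.

Together with \eqref{eq:Q}, this shows that $Q_v=Q(v,\cdot)$ satisfies $Q_v^2=0$ for $v\in S$. The linear vector field $v'\mapsto Q_vv'$ is tangent to $S$ by \eqref{eq:Q}, and its integral curves are the lines $v'+rQ_vv'$. By Lemma~\ref{lem:lines}(i), it vanishes on $S$. Since $S$ spans $V$, we get $Q=0$.
\end{proof}

\begin{proposition}[The order must grow linearly]\label{prop:order}
Let $d\ge3$ and $n=d+3$. Consider the trivial system
\begin{equation*}
\dot x^\circ=(s_1,\,s_2,\,s_1^2+s_2^2),\qquad \dot z=r\,(1,\,s_1,\,\ldots,\,s_1^{d-2},\,s_2)
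\end{equation*}
with controls $(s_1,s_2,r)$. Its core $\Xi^\circ$ is the $x^\circ$-subsystem. Every dynamic equivalence from this system to $\Xi^\circ\times\Gamma^1$ has order at least $n-5$.
\end{proposition}

\begin{proof}
The elliptic paraboloid contains no segment, so $\Xi^\circ$ is rigid. One application of Lemma~\ref{lem:step}, with $B$ the $z$-space, gives the equivalence $(\pi,y)$ of Theorem~\ref{thm:split}, where $y=\lambda_0z$. By Theorem~\ref{thm:core}(ii), any other equivalence is locally $(\pi,\hat y)$, up to a feedback equivalence of $\Xi^\circ$. Shrink its domain so that $\Delta\ne0$ and $\dot s_1\ne0$.

Express $\hat y$ through the jets of $\Xi^\circ$ and of $y$, and express $y$ through the jets of $\Xi^\circ$ and of $\hat y$. After shrinking, the highest derivatives $y^{(j)}$ and $\hat y^{(j')}$ that occur do so with non-vanishing partial derivatives. By the chain rule $\partial y/\partial y^{(j+j')}\ne0$, so $j=j'=0$. Therefore $\partial_z\hat y$ is a non-zero multiple of $\lambda_0$, and in particular $\partial_z\hat y\cdot b_{d-2}=0$.

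Suppose that $\hat y$ does not depend on $s_2^{(d-2)}$. Differentiating the last identity with respect to that variable gives $\lambda_0e_d=0$, where $e_d$ is the last basis vector of $B$. But $\lambda_0e_d$ is, up to sign, the Wronskian of $1,s_1,\ldots,s_1^{d-2}$, which is non-zero when $\dot s_1\ne0$. Hence $\hat y$ has order at least $d-2=n-5$.
\end{proof}

\subsection{Dynamically trivialisable systems}

Following \cite{SR}, a system is \emph{trivialisable} if it is locally feedback equivalent to $(T)$. We call it \emph{dynamically trivialisable} at a jet if, around that jet, it is dynamically equivalent to $(T)$.

\begin{corollary}\label{cor:triv}
Let $\Xi$ be any smooth system with a core $\pi$ on $\OOO$. Then $\Xi$ is dynamically trivialisable at generic jets over $\OOO$ if and only if the following two conditions hold:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Xi^\circ$ is trivialisable at generic points of $\pi(\OOO)$;
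\item around generic jets, $\pi$ extends to a dynamic equivalence $(\pi,y)$ with some $\Xi^\circ\times\Gamma^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The product of a trivial system and $\Gamma^k$ is trivial, which gives sufficiency. Conversely, every non-empty open set of jets contains a jet that a dynamic equivalence $\Phi$ sends to a jet of a trivial system where Theorem~\ref{thm:split}(ii) applies. There $\tilde\pi\circ\Phi=\chi\circ\pi$ by Theorem~\ref{thm:core}(ii). So $\chi$ trivialises $\Xi^\circ$, and we may take $y=\tilde y\circ\Phi$.
\end{proof}

\begin{remark}
Suppose that $n^\circ=2$ and $m^\circ=1$. The velocity curves of the core are not straight on any open set, so $F^\circ\wedge\partial_wF^\circ\ne0$ and $\partial_wF^\circ\wedge\partial_w^2F^\circ\ne0$ at generic points. These are the assumptions under which \cite{SR} constructs the canonical pair $(f_c,g_c)$, the sign $\varepsilon$, the curvature $\kappa$ and the centro-affine curvature $\nu$. By Theorem~\ref{thm:core}, the pull-backs of $\varepsilon$, $\kappa$ and $|\nu|$ are dynamic feedback invariants of $\Xi$, whatever its numbers of states and controls. By \cite[Theorem 3]{SR}, condition (a) reads $\kappa=\mathrm L_{f_c}\nu=\mathrm L_{[f_c,g_c]}\nu=0$.
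\end{remark}

\section{Flatness of trivial and Hammerstein systems}\label{sec:flat}

\subsection{Characterisation of flat systems}

By a \emph{parametrisation} of $\Xi$ we mean a submersive morphism from some $\Gamma^l$ to $\Xi$. It need not be invertible, and $l$ may exceed $m$. For instance, suppose that a compensator $\dot z=\alpha(x,z,v)$, $w=\beta(x,z,v)$, with $(x,\beta)$ a submersion, makes the closed loop feedback linearisable. Then it yields a parametrisation, whether or not it is endogenous.

\begin{theorem}[Flatness criterion]\label{thm:flat}
For a smooth system $\Xi$ of the form $(H)$, the following conditions are equivalent.
\begin{enumerate}
\item $\Xi$ is flat at generic jets.
\item The images of the parametrisations of $\Xi$ cover a dense subset of $V\times\WWW$.
\item The core is a point, that is $B=V$, on every set $\WWW'$ of Theorem~\ref{thm:split}.
\item For every $A$-invariant subspace $C\ne V$, the system $\Xi/C$ is ruled at generic points.
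\item For every $A$-invariant subspace $C\ne V$ and for generic $w$, there are a smooth curve $\gamma$ in $\WWW$ with $\gamma(0)=w$ and a non-zero $b\in V/C$ such that
\begin{equation*}
p_CF(\gamma(\tau))=p_CF(w)+\tau b+O(\tau^{m+2}).
\end{equation*}
\end{enumerate}
When they hold, the functions $y_i$ of Theorem~\ref{thm:split} form a flat output of order at most $\max(0,n-2)$. If $\WWW=\RR^m$, $F$ is polynomial, and $A$ and $F$ have rational coefficients, then these conditions are algorithmically decidable.
\end{theorem}

For a trivial system, $C$ ranges over all proper subspaces. For $F(w)=Gw$, the system $\Xi/C$ is ruled exactly when $\operatorname{im}G\not\subset C$, so (iv) is Kalman's condition. The equivalence of (i) and (ii) shows that, in the class $(H)$, neither a non-endogenous compensator as above nor the addition of free controls helps to linearise.

\begin{proof}
The inverse of an equivalence with $\Gamma^m$ is a parametrisation, so (i) implies (ii). Assume (ii). Each set $V\times\WWW'$ meets the image of a parametrisation. Composing with $\pi$ gives a submersive morphism $\Gamma^l\to\Xi^\circ$, which is static by Lemma~\ref{lem:rigid}. Since $\Gamma^l$ has no state, its state component is both locally constant and a submersion. Hence $V/B=0$, which is (iii). If (iii) holds, then $m^\circ=0$ because $\Xi^\circ$ is regular, and Theorem~\ref{thm:split}(ii) gives (i) together with the flat output.

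Conditions (iii) and (iv) are equivalent by Theorem~\ref{thm:split}(iii), since the ruled points of $\Xi/C$ form an open set and the sets $\WWW'$ have dense union. To obtain (v) from (iv), take $\gamma(\tau)=(s,r+\tau)$.

Assume (v) and take a non-empty open subset of $\WWW$. Shrink it so that the curve $\gamma$ exists for each of its points and $p_CF=(\bar w,h(\bar w))$, where $\bar w$ is a submersion to $\RR^{\bar m}$, $\bar m\le m$. Then $\bar w(\gamma(\tau))=\bar w+\tau e+O(\tau^{m+2})$, and $e\ne0$ since $b\ne0$. Moreover $h(\bar w+\tau e)$ is affine in $\tau$ up to $O(\tau^{m+2})$. By Lemma~\ref{lem:lines}(iii), the system with control $\bar w$ is ruled somewhere on this set, and hence so is $\Xi/C$. This proves (iv).

Finally, in (v) we may take $\gamma$ polynomial of degree at most $m+1$ and describe $C$ as the kernel of a matrix. ``For generic $w$'' means that every ball contains a ball all of whose points have the property. For polynomial data, (v) is therefore a first-order sentence over the real field, and the Tarski--Seidenberg theorem \cite{BCR} decides it.
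\end{proof}

For a single constraint on the velocities, one test is enough.

\begin{corollary}\label{cor:hyper}
In $(H)$, let $F$ be an immersion with $m=n-1\ge1$, and suppose that no open piece of $F(\WWW)$ is tangent to a constant non-zero vector. Then $\Xi$ is flat at generic jets if and only if it is ruled at generic points.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:flat}(iv) with $C=0$. Conversely, assume that $\Xi$ is generically ruled, so that $B\ne0$ on each $\WWW'$. By hypothesis, $B\not\subset\operatorname{im}F'(w)$ for some $w\in\WWW'$. Then $p_BF'(w)$ is surjective, so $m^\circ=n^\circ$. A regular system with $m^\circ=n^\circ\ge1$ is ruled. Hence $n^\circ=0$.
\end{proof}

\subsection{Examples}

\begin{example}[Quadratic constraints]
Consider $\dot x'=w$, $\dot x''=Q(w,w)$, where $Q$ is a vector-valued symmetric bilinear map on $\RR^m$. Let $N$ be the span of the real solutions of $Q(e,e)=0$. If $N=0$, the system is rigid. Otherwise each non-zero solution $e$ gives a ruling with $b=(e,2Q(w,e))$. By Lemma~\ref{lem:rigid} and Remark~\ref{rk:factor}, the projection along $N\times\operatorname{span}Q(\RR^m,N)$ is a reduction to a system of the same kind with controls in $\RR^m/N$. Repeating this step computes the core.

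For instance, let $m\ge2$ and let $Q(w,w)$ have the components
\begin{equation*}
w_1^2,\quad w_2^2+w_1w_3,\quad\ldots,\quad w_{m-1}^2+w_{m-2}w_m.
\end{equation*}
At each step $N$ is the axis of the last remaining control. The system passes the ruled manifold test $m-1$ times in succession and ends at the parabola $\dot x''=(\dot x')^2$. It is therefore not flat, and at generic jets it is dynamically equivalent to the product of that parabolic system and $\Gamma^{m-1}$. If the first component of $Q$ is deleted, the same projections end at a point, and the system is generically flat.
\end{example}

\begin{example}[The core depends on the region]
Let $F(w)=(w_1,w_2,w_3,w_1^3+w_2^3+w_3^3)$ and $A=0$. The lines of $S$ through $F(w)$ correspond to the non-zero solutions of $\sum w_ie_i^2=\sum e_i^3=0$. On the positive octant there are none, so the system is rigid and nowhere flat there. If $(w_1+w_2)(w_1+w_3)<0$, the intermediate value theorem gives a solution of the form $e=(1,-(1-t)^{1/3},-t^{1/3})$ with $0<t<1$. By Lemma~\ref{lem:lines}(iii) and Corollary~\ref{cor:hyper}, the system is generically flat on that region. Thus the local form of Theorem~\ref{thm:split} is needed even for polynomial systems.
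\end{example}

\begin{example}[Failure outside the class $(H)$]\label{ex:cartan}
Let $\dot x=w_1g_1(x)+w_2g_2(x)$, where $g_1$ and $g_2$ span a distribution with growth vector $(2,3,5)$ on $\RR^5$. By Lemma~\ref{lem:rigid}, the state component of a submersive morphism to a rigid system is annihilated by $g_1$ and $g_2$, so the core is a point. This system is nevertheless not flat \cite{Ca,MR}. The fields $g_i$ can be taken left-invariant on a nilpotent Lie group. So Theorems~\ref{thm:split} and~\ref{thm:flat} do not extend from translation-invariant systems to left-invariant ones.
\end{example}

\section{Conclusions and Perspectives}

At generic points, dynamic feedback retains two things from a trivial system: the number of controls and the largest nowhere ruled projection of the velocity set. The remainder is flat, and the determinants \eqref{eq:y} split it off. For Hammerstein systems, the dynamic problem reduces in the same way to a static one.

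Three problems remain. First, we have not determined which jets with $\Delta=0$ are singular for every choice of flat output. Second, for $A\ne0$ we have not classified the rigid Hammerstein systems under static feedback. Third, we give no general test for condition (b) of Corollary~\ref{cor:triv}. When the core is a point, that condition is flatness itself, so the case $m^\circ=m-1$, in which a single flat output is missing, is the natural one to study next.

\appendix
\section{Proof of Lemma~\ref{lem:lines}}\label{app}

(i) After reordering the controls, the last component of $e$ is non-zero at $\xi_0=(x_0,w_0)$. Put $\iota(s)=(s,w_{0,m})$ for $s\in\RR^{m-1}$. Then $w=\iota(s)+r\,e(x,\iota(s))$ is an invertible change of controls around $\xi_0$. It makes both $w$ and $h(x,w)$ affine in $r$, and the slope of $w$ is $e\ne0$. This is the form \eqref{eq:ruled}.

\smallskip
(ii) The state $x$ is only a parameter, so we omit it. Put $N=\partial e/\partial w$, and let $\theta_j=\partial_w^{j+1}h[e,\ldots,e,\cdot\,]$, with $j$ copies of $e$. We first show that
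\begin{equation}\label{eq:krylov}
\theta_1N^ie=0\qquad\text{for all }i\ge0.
\end{equation}
Under the first hypothesis, $\theta_1=0$. Under the second, differentiating \eqref{eq:osc} in $w$ gives $\theta_j+j\,\theta_{j-1}N=0$ for $2\le j\le m+1$. Hence $\theta_j=(-1)^{j-1}j!\,\theta_1N^{j-1}$ in that range. Since \eqref{eq:osc} also says that $\theta_je=0$ for $1\le j\le m$, we obtain \eqref{eq:krylov} for $i\le m-1$. The Cayley--Hamilton theorem gives it for all $i$.

For small $r$, set
\begin{equation*}
\eta=(\mathrm{Id}+rN)^{-1}e,\qquad \rho(w,r)=h(w+re)-h(w)-r\,h'(w)e.
\end{equation*}
The matrix $(\mathrm{Id}+rN)^{-1}$ is a polynomial in $N$, so $\theta_1\eta=0$. Therefore
\begin{equation*}
\partial_w\rho\cdot\eta=\bigl(h'(w+re)-h'(w)\bigr)(\mathrm{Id}+rN)\eta-r\,\theta_1\eta=\bigl(h'(w+re)-h'(w)\bigr)e=\partial_r\rho.
\end{equation*}
Thus $\rho$ is constant along the vector field $\partial_r-\eta\cdot\partial_w$. This field is transverse to $\{r=0\}$, where $\rho$ vanishes. Hence $\rho\equiv0$ near $(\xi_0,0)$, which is the hypothesis of (i).

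\smallskip
(iii) By (i) and (ii), it suffices to choose a non-zero solution of \eqref{eq:osc} smoothly on a smaller open set. Let $J(x,w)=(\partial_w^jh)_{2\le j\le m+1}$, and let $Z$ be the semialgebraic set of those values of $J$ for which \eqref{eq:osc} has a solution of norm one. We use two standard facts \cite{BCR}. A semialgebraic family of non-empty sets has a semialgebraic selection. The domain of a semialgebraic map is a finite union of embedded analytic submanifolds on each of which the map is analytic.

They provide a solution $\sigma:Z\to\RR^m\setminus\{0\}$ and embedded submanifolds $Z_1,\ldots,Z_l$ that cover $Z$ and on which $\sigma$ is analytic. The finitely many sets $J^{-1}(Z_i)$ cover the given open set, so one of them is dense in some open subset of it. That set is locally closed, hence has non-empty interior there. On this interior, $e=\sigma\circ J$ is smooth. \qed

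\end{document}
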